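# Keep the Seed: Oracle Regret for Linear Bandits with Unknown Sparsity, Rank or Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a linear contextual bandit algorithm with $\tilde O(\sqrt{sdT})$ expected regret, where $d$ is the dimension, $T$ is the horizon, and the sparsity $s$ is *unknown*. The bound holds for every sequence of action sets fixed in advance, with any number of arms and no eigenvalue condition. It improves on the previous $\tilde O(s\sqrt{dT})$ bound and matches the lower bound for known $s$ up to logarithmic factors. The method adapts to any countable prior over parameters and to misspecification. For nested models of unknown dimension $d_*$, it attains $\tilde O(d_*\sqrt T)$ in place of $\tilde O(d_*^2\sqrt T)$. The algorithm trains its estimator on policies chosen by fresh random seeds, and tests it by replaying policies chosen by stored seeds. We also prove that when action sets may react to the learner, the two previous bounds cannot be improved by any algorithm that is near-optimal on the simplest model.

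## 1 INTRODUCTION

In a linear contextual bandit, a learner receives a set of $d$-dimensional context vectors in each of $T$ rounds. It selects one and observes a noisy linear function of it. With no restriction on the number of arms, the optimal regret is $\tilde\Theta(d\sqrt T)$ (Dani et al., 2008; Abbasi-Yadkori et al., 2011), where the tilde hides logarithmic factors.

Structure in the parameter reduces this regret. If only $s$ coefficients are nonzero, the optimal rate is $\tilde\Theta(\sqrt{sdT})$ (Abbasi-Yadkori et al., 2012; Lattimore and Szepesvári, 2020, Chapter 24). If only the first $d_*$ coefficients are nonzero, it is $\tilde\Theta(d_*\sqrt T)$. We call these the *oracle rates*, because the algorithms attaining them need $s$ or $d_*$ to decide how much to explore.

Without that knowledge, the best general bounds are $\tilde O(s\sqrt{dT})$ (Jin et al., 2024) and $\tilde O(d_*^2\sqrt T)$ (Cutkosky et al., 2020; Pacchiano et al., 2020). They can be vacuous on problems that the oracle learns. Such a loss is often regarded as unavoidable (see Lee et al., 2023, Appendix D, and the notes to Chapter 23 of Lattimore and Szepesvári, 2020). We study the following question.

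*Can a linear bandit algorithm attain the oracle rate on arbitrary action sets without knowing the structure of the parameter?*

The answer depends on whether the action sets can react to the learner. Our contributions are as follows.

- We propose `TwoSeed Bandit` and bound its regret for a general list of models when the action sets are fixed in advance (Theorem 5.1).
- For any prior $\pi$ on a countable set, we obtain regret $\tilde O\big(\sqrt{dT(1+\log(1/\pi(\beta^*)))}\big)$ simultaneously for all parameters $\beta^*$ (Corollary 5.2).
- We obtain the oracle rates $\tilde O(\sqrt{sdT})$ and $\tilde O(d_*\sqrt T)$, and a corresponding bound for unknown rank (Corollary 5.3). To our knowledge, these are new even for a general action set that does not change over time.
- For reactive action sets, we prove lower bounds of order $s\sqrt{dT}$ and $d_*^2\sqrt T$, up to logarithmic factors, for algorithms that attain the oracle rate on the simplest model (Theorem 5.8).

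## 2 RELATED WORKS

Sparsity-agnostic algorithms are known for special action sets such as the hypercube (Lattimore et al., 2015) and for well-conditioned random contexts (Oh et al., 2021). Jin et al. (2024) remove these conditions by randomizing over confidence radii, and their bound is the closest to ours. For nested models, Cutkosky et al. (2020) and Pacchiano et al. (2020) combine base algorithms. Ghosh et al. (2021) reach $d_*\sqrt T$ with an extra term depending on the ambient dimension and the smallest nonzero coefficient. Foster et al. (2019) use residual tests for finitely many arms under an eigenvalue condition. Foster et al. (2020a) adapt to misspecification when the dimension is known.

Foster et al. (2020b) pose model selection for general policy classes, and Marinov and Zimmert (2021) show that it has a polynomial price. The lower bounds of Lattimore (2015) and Zhu and Nowak (2022) force the regrets on a one-dimensional and a $d$-dimensional model to have product of order $dT$. This excludes adaptation at the finite-arm rate $\sqrt{d_*T}$, but is consistent with both rates studied here. Reactive adversaries are also known to affect switching regret (Marinov and Zimmert, 2021; Qian and Wei, 2026) and the finite-arm rate with known dimension (Jin, 2026).

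Several of our tools have precedents.

- Kim et al. (2023) let an external random variable decide how each round enters estimation, and use the contexts of unselected arms.
- Random replays detect nonstationarity in Auer et al. (2019) and Wei and Luo (2021). Hanna et al. (2023) treat the average context of a policy as a single arm.
- Our weight doubling follows online set cover (Alon et al., 2009). It favors optimistic parameters, as Feel-Good Thompson sampling does (Zhang, 2022).
- We bound the total weight by an elliptical potential argument (Abbasi-Yadkori et al., 2011), applied to aggregated residuals in the manner of Jiang et al. (2017).
- The harmonic allocation of tests is a form of Levin's work investment strategy (see Berman et al., 2014).

## 3 LINEAR CONTEXTUAL BANDITS WITH UNKNOWN STRUCTURE

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let the horizon $T\ge2$ be known. In round $t$, the learner observes a nonempty compact set $\mathcal A_t\subset\mathbb R^d$, selects $X_t\in\mathcal A_t$, and receives a reward $Y_t$ with mean $\mu_t(X_t)$. Define
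$$\texttt{regret}(t):=\sup_{x\in\mathcal A_t}\mu_t(x)-\mu_t(X_t),\qquad R(T):=\sum_{t=1}^T\texttt{regret}(t).$$
The environment is *linear* if $\mu_t(x)=x^\top\beta^*$ for some $\beta^*\in\mathbb B$. We write $x_t(\beta)$ for a maximizer of $x^\top\beta$ over $\mathcal A_t$, with a fixed measurable rule for ties.

Set $L:=\log(8T^4)>4$. The learner is given $M\le T$ *models*, which are nonempty finite sets $\mathcal B_m\subset\mathbb B$. It is also given numbers $d_m$ and $\kappa_m$ satisfying
$$d_m\ge\max\{1,\dim\operatorname{span}\mathcal B_m\},\qquad L+\log|\mathcal B_m|\le\kappa_m\le T.$$
Model $m$ *fits* if some $\beta^\circ\in\mathcal B_m$ satisfies
$$|\mu_t(x)-x^\top\beta^\circ|\le\sqrt{\kappa_m/T}\qquad\text{for all }t\in[T],\ x\in\mathcal A_t.\tag{1}$$
The learner does not know which models fit. We call the elements of the models *candidates*, and treat copies in different models as distinct.

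## 4 PROPOSED METHODS

### 4.1 Estimator and Windows

Give each candidate of model $m$ the prior mass $1/(M|\mathcal B_m|)$. The algorithm marks some rounds as training rounds. The estimator $\widehat\beta_t\in\mathbb B$ is the mean of the distribution proportional to
$$\text{prior}(\beta)\exp\Big(-\frac14\sum_{\text{training rounds }\tau<t}(Y_\tau-X_\tau^\top\beta)^2\Big).\tag{2}$$
Let $b_t:=x_t(\widehat\beta_t)$ be the greedy action and $v_t:=b_t^\top\widehat\beta_t$ its predicted reward.

Time is divided into epochs $k=1,2,\ldots$. Define
$$W:=9L,\qquad H:=\sum_{j=1}^T\frac1j\le L,\qquad\gamma:=10^5ML^4,$$
$$n_{m,k}:=\Big\lceil\frac{T}{\kappa_m+k}\Big\rceil,\qquad\rho_{m,k}:=\sqrt{\frac{\gamma d_m}{n_{m,k}}},\qquad c_{m,k}:=n_{m,k}\rho_{m,k}.$$
We write $n,\rho,c$ when the model and epoch are clear.

Each candidate has a *weight*, which is separate from (2). A *window* $i$ consists of:

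- an owner $\beta_i$;
- the weight $w_i$ of the owner when the window was opened;
- a half-open interval $J_i$ of length $w_i$;
- an initially empty set of rounds $I_i$.

Within each model and epoch, the intervals are placed consecutively from $0$ in order of opening. Lemma 5.5 shows that they all lie in $[0,W)$.

Round $t$ is added to $I_i$ when the window is open and its owner promises a sufficiently large improvement:
$$x_t(\beta_i)^\top\beta_i-v_t>\rho.\tag{3}$$
For any candidate $\beta$ of the same model, define
$$D_i(\beta):=\sum_{t\in I_i}x_t(\beta_i)^\top(\beta-\widehat\beta_t).$$
This is the total residual that $\beta$ predicts along the owner's policy. It is computed from contexts, whether or not those contexts were selected.

The window closes once $D_i(\beta_i)\ge c$. By (3), each term of $D_i(\beta_i)$ lies in $(\rho,2]$. Since $c=\sqrt{\gamma d_mn}\ge4$, at all times
$$|I_i|\le n,\qquad D_i(\beta_i)\le c+2\le2c.\tag{4}$$
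When window $i$ closes, we compute
$$G_i:=\sum_l w_lD_l(\beta_i)^2,\tag{5}$$
where $l$ ranges over the windows of this model closed so far in this epoch, including $i$. If $G_i\ge\gamma n$, the owner *retires* for the rest of the epoch. Otherwise its weight doubles and it opens a new window.

### 4.2 `TwoSeed Bandit` Algorithm

For $j\in[T]$, define
$$p_j:=\frac1{3MHj},\qquad\alpha_{m,j}:=5\sqrt{p_jn_{m,k}L}+4L.$$

**Algorithm 1 (`TwoSeed Bandit`).** Initialize each weight in model $m$ to $1/|\mathcal B_m|$.

At the start of an epoch, discard all windows and open one for every candidate. For each $(m,j)\in[M]\times[T]$, draw an independent *stored seed* $U_{m,j}$ uniformly from $[0,W)$, and set $Z_{m,j}=0$.

In round $t$:

1. Observe $\mathcal A_t$ and compute $\widehat\beta_t,b_t,v_t$. Add $t$ to $I_i$ for every open window satisfying (3).
2. Independently draw $h_t$ uniformly from $\{0,1,2\}$, $m_t$ uniformly from $[M]$, a *fresh seed* $U_t$ uniformly from $[0,W)$, and $j_t\in[T]$ with $\mathbb P(j_t=j)=1/(Hj)$.
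3. Use the seed $U_t$ if $h_t=1$, and $U_{m_t,j_t}$ if $h_t=2$. If it lies in $J_i$ for a window $i$ of model $m_t$ with $t\in I_i$, *follow* that window by playing $x_t(\beta_i)$. In all other cases, including $h_t=0$, play $b_t$.
4. If $h_t\le1$, mark $t$ as a training round. If $h_t=2$ and a window was followed, add $Y_t-X_t^\top\widehat\beta_t$ to $Z_{m_t,j_t}$.
5. Close the open windows with $D_i(\beta_i)\ge c$, one at a time in a fixed order, applying the rule after (5).
6. If $|Z_{m,j}|\ge2\alpha_{m,j}$ for some $(m,j)$, raise an *alarm*: end the epoch and divide all candidate weights by $W$.

*Discussion of the algorithm.* Suppose that the action set is the unit ball and the estimator has error $\Delta$. A random direction has residual about $\Delta/\sqrt d$. Replaying that one direction about $d/\Delta^2$ times reveals the error, whereas estimating the parameter takes about $d^2/\Delta^2$ rounds.

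The stored seeds perform such replays, and the windows extend them to changing action sets. A candidate retires when the replays would probably have raised an alarm if it were correct. The fresh seeds train the estimator on the same distribution of policies, which keeps the number of alarms small.

## 5 MAIN RESULTS

**Assumption 1 (Boundedness).** $\mathcal A_t\subset\mathbb B$ and $|\mu_t(x)|\le1$ for all $t$ and $x\in\mathcal A_t$.

**Assumption 2 (Sub-Gaussian noise).** Given the past and $X_t$, the noise $\eta_t:=Y_t-\mu_t(X_t)$ satisfies $\mathbb E e^{\lambda\eta_t}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

**Assumption 3 (Oblivious environment).** The sets $\mathcal A_t$ and the reward distribution of each action in each round are fixed before round 1. Given $X_t$, the reward is drawn independently of the past and of the learner's randomness.

*Discussion of the assumptions.* The learner sees $\mathcal A_t$ only in round $t$. The sets may be infinite or degenerate, and may depend on the true parameter. Random contexts generated independently of the learner and the noise, including IID contexts, are covered by conditioning on them.

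### 5.1 Regret Bound of `TwoSeed Bandit`

Throughout, $C$ denotes an absolute constant.

**Theorem 5.1.** *Suppose Assumptions 1–3 hold. Let $m_*$ be any model that fits, and write $\kappa_*:=\kappa_{m_*}$. Then Algorithm 1 satisfies*
$$\mathbb E R(T)\le CL^2\sqrt{MT}\;\kappa_*\max_{m\in[M]}\sqrt{\frac{d_m}{\kappa_m+\kappa_*}}.$$

**Corollary 5.2 (Arbitrary prior).** *Let $\pi$ be a probability mass function on a countable subset of $\mathbb B$, and let $\varepsilon(\beta):=\sup_{t,\,x\in\mathcal A_t}|\mu_t(x)-x^\top\beta|$. Under Assumptions 1–3, a choice of models depending only on $\pi,d,T$ gives*
$$\mathbb E R(T)\le C(\log T)^{5/2}\inf_\beta\left\{\sqrt{dT\log\frac{T}{\pi(\beta)}}+\varepsilon(\beta)\sqrt d\,T\right\}.$$

**Corollary 5.3 (Oracle rates).** *Consider a linear environment satisfying Assumptions 1–3. Each of the following bounds is attained without knowledge of $s$, $r$ or $d_*$, which are positive integers.*

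1. *If $\|\beta^*\|_0\le s$, then $\mathbb E R(T)\le C\sqrt{sdT}\log^3(dT)$.*
2. *If $d=p^2$ and $\beta^*$ is a $p\times p$ matrix of rank at most $r$, then $\mathbb E R(T)\le C\sqrt{rp^3T}\log^3(pT)$.*
3. *If $\beta^*$ is supported on the first $d_*$ coordinates, then $\mathbb E R(T)\le Cd_*\sqrt T\log^3T$.*

*Discussion on the regret bound.* Parts 1 and 3 improve the previous bounds by factors of $\sqrt s$ and $d_*$. Up to logarithmic factors, they match the lower bounds for known $s$ and $d_*$, in the regimes $T\ge sd$ and $T\ge d_*^2$ respectively. Part 3 does not depend on the ambient dimension. Part 2 matches the bound of Lu et al. (2021) for known rank. By mixing priors in Corollary 5.2, one run adapts to sparsity, rank and misspecification together.

### 5.2 Regret Decomposition

Fix a candidate $\beta^\circ$ of model $m_*$ satisfying (1). Let $N$ be the number of epochs containing at least one round, and let $t_k$ be the last round of epoch $k$.

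By Assumption 3, we may write $Y_t=\Phi_t(X_t,\xi_t)$ for fixed maps $\Phi_t$ and independent uniform variables $\xi_t$. Draw the stored seeds of all possible epochs before round 1. We use two families of $\sigma$-fields:

- $\mathcal F_t$ is generated by all stored seeds and the randomness of rounds $1,\ldots,t$.
- $\mathcal G_k$ is generated by $(\xi_t,h_t,m_t,j_t,U_t)_{t\le T}$ and the stored seeds of epochs $1,\ldots,k-1$.

The event $\{N\ge k\}$, the first round of epoch $k$, and its initial weights and training data are $\mathcal G_k$-measurable. The *extension* of epoch $k$ is the run from its first round to round $T$ with Step 6 disabled. It agrees with the actual run through Step 5 of round $t_k$.

The actions and rewards of rounds with $h_t=2$ affect only the sums $Z_{m,j}$. Hence we have the following property.

> **(I)** The estimators and windows of the extension of epoch $k$ are $\mathcal G_k$-measurable. The stored seeds of epoch $k$ are independent of $\mathcal G_k$.

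Let $\mathcal W_{m,k}$ be the set of windows of model $m$ in this extension. For $i\in\mathcal W_{m,k}$, define
$$\delta_t(x):=\mu_t(x)-x^\top\widehat\beta_t,\qquad S_i(t):=\sum_{\tau\in I_i,\ \tau\le t}\delta_\tau(x_\tau(\beta_i)),\qquad\bar S_i(t):=\max_{\tau\le t}|S_i(\tau)|.$$
Note that $|\delta_t(x)|\le2$ and $\bar S_i(t)\le2n$. In each round $t\in I_i$ of the actual epoch, window $i$ is followed with conditional probability
$$q_i:=\frac{w_i}{3MW}+\sum_{j=1}^Tp_j\,\mathbb I(U_{m,j}\in J_i).\tag{6}$$

**Lemma 5.4 (Regret decomposition).** *On the event that $\beta^\circ$ has an open window at the start of every round,*
$$\begin{aligned}\sum_{t=1}^T\mathbb E[\texttt{regret}(t)\mid\mathcal F_{t-1}]\le{}&\sqrt{\kappa_*T}+T\rho_{m_*,N}+4c_{m_*,1}(\kappa_*+NL)+\sum_{t=1}^T|\delta_t(b_t)|\\&+\sum_{k=1}^N\sum_{m=1}^M\sum_{i\in\mathcal W_{m,k}}q_i\big(2c_{m,k}+\bar S_i(t_k)\big).\end{aligned}\tag{7}$$

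The second line is the cost of following windows. The next lemma controls it, even for exponentially many candidates.

**Lemma 5.5 (Total weight).** *For every model and epoch, $\sum_{i\in\mathcal W_{m,k}}w_i\le W$.*

Define $Q_{m,k}(t):=\sum_{i\in\mathcal W_{m,k}}w_i\bar S_i(t)^2$. Let $\sigma_k$ be the first round at which $Q_{m,k}(t)\ge\gamma n_{m,k}/4$ for some $m$, with $\sigma_k:=T$ if there is none. By (I), $\sigma_k$ is $\mathcal G_k$-measurable. The last two lemmas show that alarms come early enough and are not too frequent.

**Lemma 5.6 (Timely alarms).** *With probability at least $1-1/(2T)$, we have $t_k\le\sigma_k$ for all $k\le N$. On this event, $\beta^\circ$ has an open window at the start of every round.*

**Lemma 5.7 (Number of epochs).** $\mathbb E N\le16\kappa_*/L$.

### 5.3 Matching Lower Bound for Reactive Action Sets

Call an environment *reactive* if it is linear, satisfies Assumptions 1–2, and chooses $\mathcal A_t$ as a function of the past actions and rewards.

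**Theorem 5.8.** *Let $s\ge1$ and $d\ge8s+1$. Suppose an algorithm has expected regret at most $R_1>0$ in every reactive environment whose parameter is a multiple of $e_1$. Then there is a reactive environment with $\|\beta^*\|_0=s+1$ in which*
$$\mathbb E R(T)\ge\min\left\{\frac T{16},\ \frac{sdT}{30000R_1}\right\}.$$

Taking $R_1=\tilde O(\sqrt{dT})$ gives the lower bound $\tilde\Omega(\min\{T,s\sqrt{dT}\})$. Taking $R_1=\tilde O(\sqrt T)$, $d=d_*$ and $s=\lfloor(d_*-1)/8\rfloor$ gives $\tilde\Omega(\min\{T,d_*^2\sqrt T\})$. These match the previous upper bounds, so Assumption 3 cannot be removed from Theorem 5.1.

## 6 CONCLUSION

We determine the price of not knowing the sparsity or the dimension in linear bandits with arbitrary action sets, up to logarithmic factors. When the action sets are fixed in advance, the oracle rates are attainable. When they react to the learner, keeping the oracle rate on the simplest model costs a factor of $\sqrt s$ or $d_*$.

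## A MISSING PROOFS

### A.1 Technical lemmas

The first lemma is a standard bound for exponential weights. Define
$$\mathrm{err}_t:=\frac13\delta_t(b_t)^2+\frac1{3MW}\sum_{i:\,t\in I_i}w_i\,\delta_t(x_t(\beta_i))^2,$$
where the sum is over the windows of all models in the current epoch.

**Lemma A.1.** *In the actual run, $\mathbb E\sum_{t=1}^T\mathrm{err}_t\le14\kappa_*$.*

*Proof.* Let $g_t(\beta):=X_t^\top\beta-\mu_t(X_t)\in[-2,2]$. Then $(Y_t-X_t^\top\beta)^2=g_t(\beta)^2-2\eta_tg_t(\beta)+\eta_t^2$. Set
$$\Psi_t:=\sum_\beta\text{prior}(\beta)\exp\Big(\sum_{\tau\le t,\ h_\tau\le1}\Big\{\frac{\eta_\tau g_\tau(\beta)}2-\frac{g_\tau(\beta)^2}4\Big\}\Big),\qquad\Psi_0=1.$$
In a training round, $\Psi_t/\Psi_{t-1}$ is the average of $e^{\eta_tg_t/2-g_t^2/4}$ under (2). For $|g|\le2$, Assumption 2 gives
$$\mathbb E e^{\eta_tg/2-g^2/4}\le e^{-g^2/8}\le1-\frac{3g^2}{32}.$$
By Jensen's inequality, the average of $g_t^2$ under (2) is at least $\delta_t(X_t)^2$. Using $\log z\le z-1$ and summing over rounds,
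$$\mathbb E\log\Psi_T\le-\frac3{32}\,\mathbb E\sum_t\mathbb I(h_t\le1)\delta_t(X_t)^2.$$
Keeping only the term $\beta^\circ$ in $\Psi_T$ and using (1) gives $\mathbb E\log\Psi_T\ge-\kappa_*-\kappa_*/4$.

Finally, Step 3 of Algorithm 1 and Lemma 5.5 give $\mathrm{err}_t\le\mathbb E[\mathbb I(h_t\le1)\delta_t(X_t)^2\mid\mathcal F_{t-1}]$. Hence $\mathbb E\sum_t\mathrm{err}_t\le40\kappa_*/3$. ∎

Within an epoch, write $S_{m,j}$ and $\bar S_{m,j}$ for $S_i$ and $\bar S_i$, where $i\in\mathcal W_{m,k}$ is the window with $U_{m,j}\in J_i$. Set both to zero if there is no such window. Let $Z_{m,j}(t)$ be the value of $Z_{m,j}$ after Step 4 of round $t$.

**Lemma A.2.** *There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le1/(4T)$ on which the following hold for every epoch $k$, every round $t$ of that epoch, and all $m,j$:*

*(a) if $|Z_{m,j}(t)|\ge2\alpha_{m,j}$, then $p_jS_{m,j}(t)^2\ge25n_{m,k}L$;*

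*(b) if $p_jS_{m,j}(t)^2\ge300n_{m,k}L$, then $|Z_{m,j}(t)|\ge2\alpha_{m,j}$.*

*Proof.* Fix $k,m,j$ and drop these indices. Call round $t$ *live* if it belongs to epoch $k$ and to $I_i$, where $U_{m,j}\in J_i$. This event is $\mathcal F_{t-1}$-measurable, and by (4) there are at most $n$ live rounds.

In a live round, $S$ increases by an $\mathcal F_{t-1}$-measurable number $\delta\in[-2,2]$. The increment $\zeta$ of $Z$ is $\delta+\eta_t$ with probability $p$ and is zero otherwise. In other rounds neither sum changes.

For $|\lambda|\le1/4$, the number $u:=\lambda\delta+\lambda^2/2$ satisfies $|u|\le17|\lambda|/8\le1$. Therefore
$$\log\mathbb E[e^{\lambda\zeta}\mid\mathcal F_{t-1}]\le p(e^u-1)\le p(u+u^2)\le p\lambda\delta+6p\lambda^2.$$
Thus $\exp\{\lambda(Z-pS)-6p\lambda^2\cdot(\text{number of live rounds so far})\}$ is a nonnegative supermartingale starting at one. By Ville's inequality, it ever reaches $e^L$ with probability at most $e^{-L}$.

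Apply this with $\lambda=\pm\min\{1/4,\sqrt{L/(6pn)}\}$. Outside an event of probability $2e^{-L}$, throughout the epoch,
$$|Z-pS|\le6|\lambda|pn+L/|\lambda|\le5\sqrt{pnL}+4L=\alpha.$$
There are at most $T^3$ triples $(k,m,j)$, so the total failure probability is at most $1/(4T)$.

For (a), we obtain $p|S|\ge\alpha\ge5\sqrt{pnL}$.

For (b), the hypothesis gives $p|S|\ge\sqrt{300pnL}$. Since $|S|\le2n$, it also gives $p|S|\ge150L$. Hence
$$3\alpha\le\Big(\frac{15}{\sqrt{300}}+\frac{12}{150}\Big)p|S|\le p|S|,$$
and so $|Z|\ge2\alpha$. ∎

### A.2 Proof of Theorem 5.1

*Proof.* **[Step 1. Regret decomposition]** The left side of (7) is at most $2T$ and has expectation $\mathbb E R(T)$. The failure event of Lemma 5.6 thus contributes at most one.

On the event of that lemma, (7) holds and $\bar S_i(t_k)\le\bar S_i(\sigma_k-1)+2$. We make this replacement in (7). All resulting terms are nonnegative, so it suffices to bound their unconditional expectations.

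Since $\kappa_m\le T$ and $k\le T$,
$$\rho_{m,k}\le\sqrt{\frac{\gamma d_m(\kappa_m+k)}T},\qquad c_{m,k}\le\sqrt{\frac{3\gamma d_mT}{\kappa_m+k}}.\tag{8}$$
Lemma 5.7 gives $\mathbb E[NL]\le16\kappa_*$ and $\mathbb E N\le4\kappa_*$.

**[Step 2. Bounding the first line of (7)]** By (8) and Jensen's inequality,
$$\mathbb E[T\rho_{m_*,N}]\le\sqrt{5\gamma d_{m_*}\kappa_*T},\qquad\mathbb E[4c_{m_*,1}(\kappa_*+NL)]\le68\sqrt{3\gamma d_{m_*}\kappa_*T}.$$
By the Cauchy–Schwarz inequality and Lemma A.1, $\mathbb E\sum_t|\delta_t(b_t)|\le\sqrt{42\kappa_*T}$.

**[Step 3. Bounding the second line of (7)]** Fix $k$ and $m$, and condition on $\mathcal G_k$ on the event $\{N\ge k\}$. By (I), (6) and $\sum_jp_j=1/(3M)$,
$$\mathbb E[q_i\mid\mathcal G_k]=\frac{2w_i}{3MW}.$$
By Lemma 5.5, the Cauchy–Schwarz inequality and the definition of $\sigma_k$,
$$\sum_{i\in\mathcal W_{m,k}}\frac{w_i}W\bar S_i(\sigma_k-1)\le\sqrt{\frac{Q_{m,k}(\sigma_k-1)}W}\le\frac{\sqrt{\gamma n}}2\le\frac c2.$$
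Since $c\ge4$, it follows that
$$\mathbb E\Big[\sum_{i\in\mathcal W_{m,k}}q_i\big(2c+2+\bar S_i(\sigma_k-1)\big)\,\Big|\,\mathcal G_k\Big]\le\frac{2c_{m,k}}M.$$
The event $\{N\ge k\}$ belongs to $\mathcal G_k$. The second line therefore has expectation at most $\frac2M\sum_m\mathbb E\sum_{k\le N}c_{m,k}$.

We have $\sum_{k\le N}(\kappa_m+k)^{-1/2}\le2(\sqrt{\kappa_m+N}-\sqrt{\kappa_m})$, and the right side is concave in $N$. Using (8) and $\mathbb E N\le4\kappa_*$,
$$\frac2M\sum_m\mathbb E\sum_{k\le N}c_{m,k}\le16\kappa_*\max_m\sqrt{\frac{3\gamma d_mT}{\kappa_m+\kappa_*}}.\tag{9}$$

**[Step 4. Collecting the bounds]** The term $m=m_*$ on the right side of (9) has order $\sqrt{\gamma d_{m_*}\kappa_*T}$, so it dominates all other contributions up to a constant. Substituting $\gamma=10^5ML^4$ proves the theorem. ∎

### A.3 Proofs of Corollaries 5.2 and 5.3

In both constructions, if the list of models is empty, the claimed bound follows from $R(T)\le2T$.

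*Proof of Corollary 5.2.* For each $m\ge1$ with $\kappa_m:=2^mL\le T$, let $d_m:=d$ and
$$\mathcal B_m:=\{\beta:\pi(\beta)\ge e^{-\kappa_m/2}\}.$$
Replace an empty set by $\{0\}$. Then $L+\log|\mathcal B_m|\le\kappa_m$ and $M\le\log_2T$.

Fix $\beta$ and set $a:=\max\{L,\log(1/\pi(\beta)),T\varepsilon(\beta)^2\}$. If $4a>T$, then $R(T)\le2T\le4\sqrt{aT}$. Otherwise some model has $2a\le\kappa_m\le4a$, and this model fits. Theorem 5.1 then gives $\mathbb E R(T)\le CL^2\sqrt{MdTa}$. ∎

*Proof of Corollary 5.3.* The unit ball of $\mathbb R^s$ has a $T^{-1/2}$-net with at most $(3\sqrt T)^s$ points.

For part 1, define $\pi$ by choosing $s\in[d]$ uniformly, then a support of size $s$ uniformly, and then a point of the net on that support uniformly. Some $\beta$ has $\varepsilon(\beta)\le T^{-1/2}$ and $\log(1/\pi(\beta))\le Cs\log(dT)$. Apply Corollary 5.2.

For part 2, a matrix in $\mathbb B$ of rank at most $r$ equals $UV^\top$ for $p\times r$ matrices with entries in $[-1,1]$. Round these entries to a grid of spacing $1/(Cp^2\sqrt T)$ and project the product onto $\mathbb B$. This gives a $T^{-1/2}$-net with logarithmic size at most $Crp\log(pT)$. Choose $r$ and then a net point uniformly, and apply Corollary 5.2.

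For part 3, let $d_m$ range over the distinct values of $\min\{2^{m-1},d\}$ for which $\kappa_m:=2d_mL\le T$. Let $\mathcal B_m$ be a $T^{-1/2}$-net of the unit ball on the first $d_m$ coordinates. Then $\log|\mathcal B_m|\le d_mL$ and $M\le\log_2T$.

If $4d_*L>T$, the claim follows from $R(T)\le2T$. Otherwise a model with $d_*\le d_m\le2d_*$ fits, so $\kappa_*\le4d_*L$. Every model satisfies $d_m/(\kappa_m+\kappa_*)\le1/(2L)$, and Theorem 5.1 gives the claim. ∎

### A.4 Proof of Lemma 5.4

*Proof.* Write $\texttt{regret}(t)=\{\sup_x\mu_t(x)-v_t\}+\{v_t-\mu_t(X_t)\}$.

**[Step 1. Counting the windows of $\beta^\circ$]** Suppose the weight of $\beta^\circ$ doubles $r$ times in the actual run. It starts at no less than $e^{-\kappa_*}$, and is divided by $W$ exactly $N-1$ times before the last epoch. By Lemma 5.5 it never exceeds $W$. Thus $2^r\le e^{\kappa_*}W^N$.

Since $\log W\le L$, the number of windows that $\beta^\circ$ opens is
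$$N+r\le N+\frac{\kappa_*+NL}{\log2}\le2(\kappa_*+NL).$$

**[Step 2. Bounding the first term]** By (1),
$$\sup_x\mu_t(x)-v_t\le\sqrt{\kappa_*/T}+x_t(\beta^\circ)^\top\beta^\circ-v_t.$$
Let $i$ be the open window of $\beta^\circ$. If $t\notin I_i$, then (3) fails, so $x_t(\beta^\circ)^\top\beta^\circ-v_t\le\rho_{m_*,N}$. Here we use that $\rho_{m,k}$ is nondecreasing in $k$.

If $t\in I_i$, the same difference is at most $x_t(\beta^\circ)^\top(\beta^\circ-\widehat\beta_t)$, because $b_t$ is greedy. By (4), these terms sum to at most $2c_{m_*,1}$ per window. Together with Step 1, this gives the first three terms of (7).

**[Step 3. Bounding the second term]** If no window is followed, then $v_t-\mu_t(X_t)=-\delta_t(b_t)$. If window $i$ is followed, then (3) gives
$$v_t-\mu_t(X_t)\le x_t(\beta_i)^\top(\beta_i-\widehat\beta_t)-\delta_t(x_t(\beta_i)).$$
Multiply by $q_i$ and sum over $t\in I_i$ with $t\le t_k$. By (4), the result is at most $q_i(2c_{m,k}+\bar S_i(t_k))$. Windows that open only in the extension add nonnegative terms to (7). ∎

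### A.5 Proof of Lemma 5.5

*Proof.* Fix a model. We show that if its candidate weights sum to at most one at the start of an epoch, then the claim holds for that epoch.

This suffices by induction. The initial weights sum to one. At the end of an epoch, each candidate has the weight of its latest window, so division by $W$ restores the hypothesis.

**[Step 1. Linear representation]** Let $P$ be the orthogonal projection onto $\operatorname{span}\mathcal B_m$. For a closed window $i$, define
$$u_i:=\sum_{t\in I_i}\big(Px_t(\beta_i),\ x_t(\beta_i)^\top\widehat\beta_t\big),\qquad z_i:=(\beta_i,-1).$$
These vectors lie in a space of dimension $d'\le2d_m$. They satisfy
$$D_l(\beta_i)=u_l^\top z_i,\qquad u_i^\top z_i\ge c,\qquad\|u_i\|^2\le2n^2,\qquad\|z_i\|^2\le2.$$

**[Step 2. Elliptical potential]** Number the windows whose closing caused a doubling as $1,\ldots,r$, in order of closing. Let $\omega:=\sum_{i\le r}w_i$ and
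$$V_i:=\frac{\gamma n}2I+\sum_{l\le i}w_lu_lu_l^\top.$$
Since $G_i<\gamma n$, we have $\|z_i\|_{V_i}^2\le2\gamma n$. The Cauchy–Schwarz inequality gives
$$\|u_i\|_{V_i^{-1}}^2\ge\frac{c^2}{2\gamma n}=\frac{d_m}2.$$
By the matrix determinant lemma,
$$w_i\|u_i\|_{V_i^{-1}}^2=1-\frac{\det V_{i-1}}{\det V_i}\le\log\frac{\det V_i}{\det V_{i-1}}.$$
Sum over $i$ and bound the determinant by the trace. Since $y\mapsto y\log(1+a/y)$ is nondecreasing for $a\ge0$, and $n\le T$,
$$\frac{\omega d_m}2\le d'\log\Big(1+\frac{4n\omega}{\gamma d'}\Big)\le2d_m\log(1+T\omega).$$

**[Step 3. Solving for the weight]** The function $f(y):=y-4\log(1+Ty)$ is convex, with $f(0)=0$ and $f(\omega)\le0$. Also $f(4L)>0$, because $8T^4>1+4LT$. Hence $\omega\le4L$.

Every window other than an initial one is opened by a doubling. The total weight is therefore at most $1+2\omega\le9L=W$. ∎

### A.6 Proof of Lemma 5.6

*Proof.* **[Step 1. Some stored seed finds a large residual]** Condition on $\mathcal G_k$ with $N\ge k$. If no model reaches its threshold in the extension, then $\sigma_k=T$ and there is nothing to prove. Otherwise let $m$ be the first model with $Q_{m,k}(\sigma_k)\ge\gamma n/4$. For $i\in\mathcal W_{m,k}$, set
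$$a_i:=\frac{\bar S_i(\sigma_k)^2}{900MHnL}\le T.$$
Call $j\in[T]$ *successful* if $U_{m,j}\in J_i$ for some $i$ with $j\le a_i$.

By (I), these events are conditionally independent. Their probabilities sum to
$$\sum_i\frac{w_i}W\lfloor a_i\rfloor\ge\frac{Q_{m,k}(\sigma_k)}{900MHnLW}-1\ge\frac{25000ML^4n}{8100ML^3n}-1\ge L,$$
where we used Lemma 5.5. Thus no index is successful with probability at most $e^{-L}$.

A successful $j$ satisfies $p_jS_{m,j}(t)^2\ge300nL$ at some round $t\le\sigma_k$ of the extension. On $\mathcal E$, either the epoch ended before $t$, or Lemma A.2(b) forces an alarm at $t$. In both cases $t_k\le\sigma_k$.

The total failure probability is at most $Te^{-L}+\mathbb P(\mathcal E^c)\le1/(2T)$.

**[Step 2. The fitting candidate does not retire early]** Suppose $\beta^\circ$ retires in round $t$ of epoch $k$. By (1) and (4), every closed window $l$ of model $m_*$ satisfies
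$$\big(D_l(\beta^\circ)-S_l(t)\big)^2\le\frac{n^2\kappa_*}T\le2n.$$
The retirement rule and Lemma 5.5 give
$$\gamma n\le2Q_{m_*,k}(t)+4nW.$$
Hence $Q_{m_*,k}(t)\ge\gamma n/4$, so $\sigma_k\le t\le t_k$. On the event of Step 1, this forces $t=t_k$. If there is a next round, it begins a new epoch, in which $\beta^\circ$ opens a window. ∎

### A.7 Proof of Lemma 5.7

*Proof.* Call an epoch *short* if it ends with an alarm and the sum of $\mathrm{err}_t$ over its rounds is at most $L$. Every epoch except the last ends with an alarm, so
$$N\le1+\#\{\text{short epochs}\}+\frac1L\sum_{t=1}^T\mathrm{err}_t.\tag{10}$$

Condition on $\mathcal G_k$ with $N\ge k$. Let $t_0$ be the last round of the extension at which the sum of $\mathrm{err}_t$ since the start of the epoch is at most $L$. If no such round exists, the epoch cannot be short. Otherwise $t_0$ is $\mathcal G_k$-measurable by (I).

If the epoch is short and $\mathcal E$ holds, then $t_k\le t_0$. Lemma A.2(a) then gives a pair $(m,j)$ with
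$$p_j\bar S_{m,j}(t_0)^2\ge25n_{m,k}L.\tag{11}$$
For a window $i\in\mathcal W_{m,k}$, the number of indices $j$ with $p_j\bar S_i(t_0)^2\ge25n_{m,k}L$ is at most
$$\frac{\bar S_i(t_0)^2}{75MHn_{m,k}L}\le\frac1{75MHL}\sum_{t\in I_i,\ t\le t_0}\delta_t(x_t(\beta_i))^2,$$
by (4) and the Cauchy–Schwarz inequality.

Each stored seed of model $m$ lies in $J_i$ with conditional probability $w_i/W$. By a union bound and the definition of $\mathrm{err}_t$, the conditional probability that (11) holds for some pair is at most $L/(25HL)\le1/25$.

Therefore $\mathbb E\,\#\{\text{short epochs}\}\le\mathbb E N/25+T\,\mathbb P(\mathcal E^c)$. By (10) and Lemma A.1,
$$\frac{24}{25}\,\mathbb E N\le\frac54+\frac{14\kappa_*}L.$$
Since $\kappa_*\ge L$, the claim follows. ∎

### A.8 Proof of Theorem 5.8

The block prior below is a variant of the standard one for sparse bandits (Lattimore and Szepesvári, 2020, Chapter 24). We combine it with action sets that hide all evidence against the simplest model.

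*Proof.* **[Step 1. Construction]** Let
$$\ell:=\Big\lfloor\frac{d-1}s\Big\rfloor\ge8,\qquad\Delta:=\min\Big\{\frac12,\frac{\ell s^2}{3200R_1}\Big\},\qquad n_0:=\frac{\ell s^2}{100\Delta^2}.$$
Arrange $s\ell$ of the coordinates $2,\ldots,d$ into $s$ blocks of size $\ell$, and write $x_{j,i}$ for coordinate $i$ of block $j$. Let $\mathcal K$ be the set of vectors supported on these blocks with $\sum_i|x_{j,i}|\le1/\sqrt s$ for every $j$. This is a symmetric convex subset of $\mathbb B$.

Draw a vector $\vartheta$ as follows. Independently in each block $j$, choose a uniform position $i_j$ and give it the value $\pm\Delta/\sqrt s$ with a uniform sign. All other coordinates are zero. Then $\vartheta/\Delta\in\mathcal K$, $\|\vartheta\|_2=\Delta$, and $|x^\top\vartheta|\le\Delta$ on $\mathcal K$.

We compare the *null* parameter $(\Delta/8)e_1$ with the random parameter $\beta^*=(\Delta/8)e_1+\vartheta$. Rewards take values in $\{-1,1\}$, so Assumptions 1–2 hold.

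Let $\bar\vartheta_t$ be the posterior mean of $\vartheta$ given the actions and rewards before round $t$, computed under this prior. It is a fixed function of the history. Whatever the true parameter is, the environment offers
$$\mathcal A_t:=\{e_1\}\cup\{x\in\mathcal K:x^\top\bar\vartheta_t=0\}.$$

**[Step 2. The two laws of the history coincide]** Under the prior, the conditional mean of $Y_t$ given the history and $X_t$ is $\Delta/8$ if $X_t=e_1$. Otherwise it is $X_t^\top\bar\vartheta_t=0$. These are also the means under the null. Since rewards are binary, induction shows that the history has the same law in both cases.

Under the null, every action in $\mathcal K$ incurs regret $\Delta/8$. Let $E_t$ be the event that at most $n_0$ of the first $t-1$ actions lie in $\mathcal K$. By Markov's inequality, under either law,
$$\mathbb P(E_t^c)\le\frac{8R_1}{\Delta n_0}\le\frac14.\tag{12}$$

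**[Step 3. The history does not locate $\vartheta$]** Fix $t$. Let $u\in\mathcal K$ maximize $x^\top\bar\vartheta_t$, chosen as a function of the history. Set $f_{j,i}:=\sqrt s\,|u_{j,i}|\,\mathbb I(E_t)$. Then $f_{j,i}\ge0$ and $\sum_if_{j,i}\le1$.

Truncate the first $t-1$ rounds just before the reward of the $(\lfloor n_0\rfloor+1)$-th action in $\mathcal K$, if there is one. Each $f_{j,i}$ is a function of this truncated history.

Fix a block $j$ and the values of $\vartheta$ outside it. Let $\mathbb P^0$ be the law of the truncated history when block $j$ is zero. Let $\mathbb P^{i,\pm}$ be its law when block $j$ has the entry $\pm\Delta/\sqrt s$ at position $i$. The rule for $\mathcal A_t$ is the same under all these laws.

Two $\{-1,1\}$-valued distributions with means $a,b\in[-1/2,1/2]$ have relative entropy at most $\frac43(a-b)^2$. Also $\sum_ix_{j,i}^2\le1/s$ on $\mathcal K$. The chain rule therefore gives
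$$\frac1{2\ell}\sum_{i,\pm}\mathrm{KL}(\mathbb P^0,\mathbb P^{i,\pm})\le\frac43\cdot\frac{\Delta^2}s\cdot\frac{n_0}{\ell s}=\frac1{75}.$$
By Pinsker's and Jensen's inequalities, after averaging over the other blocks,
$$\mathbb E f_{j,i_j}\le\frac1\ell+\sqrt{\frac1{150}}\le\frac14.$$
Together with (12), this yields
$$\mathbb E|u^\top\vartheta|\le\frac\Delta s\sum_{j=1}^s\mathbb E f_{j,i_j}+\Delta\,\mathbb P(E_t^c)\le\frac\Delta2.\tag{13}$$

**[Step 4. A good action remains available]** If $\bar\vartheta_t\ne0$, set
$$\lambda:=\frac{(\vartheta/\Delta)^\top\bar\vartheta_t}{u^\top\bar\vartheta_t},$$
and otherwise set $\lambda:=0$. The symmetry of $\mathcal K$ and the choice of $u$ give $|\lambda|\le1$.

The vector $x':=\frac12(\vartheta/\Delta-\lambda u)$ therefore lies in $\mathcal K$. It is orthogonal to $\bar\vartheta_t$, so $x'\in\mathcal A_t$. By (13),
$$\mathbb E\max_{x\in\mathcal A_t}x^\top\beta^*\ge\frac12\big(\Delta-\mathbb E|u^\top\vartheta|\big)\ge\frac\Delta4.$$
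By Step 2, the learner's expected reward is at most $\Delta/8$ in every round. The regret averaged over $\vartheta$ is thus at least $\Delta T/8$, and some value of $\vartheta$ attains this bound.

Finally, $\ell s\ge d-s\ge7d/8$, which gives
$$\frac{\Delta T}8\ge\min\Big\{\frac T{16},\frac{sdT}{30000R_1}\Big\}.\qquad∎$$

## B LIMITATIONS

1. Algorithm 1 enumerates its candidates, so it takes exponential time for the nets in Corollary 5.3. The earlier algorithms for nested models are efficient given a suitable optimization oracle. We do not know whether the oracle rates can be attained efficiently.
2. The guarantees concern expected regret, and the constants and logarithmic factors are not optimized. We make no claim about practical performance.
3. The bounds are designed for arbitrarily many arms. They do not capture the smaller rates that are possible when the number of arms is small.
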